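# Asymptotically Optimal Key Rates for Hierarchical Secure Aggregation with Dropouts and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much secret randomness a trusted dealer must supply for two-round, perfectly secure aggregation over $U$ relays with $V$ users each. At least $U_0<U$ relays and $V_0<V$ users per relay survive, and up to $T$ users collude with the server or with one relay. Feasibility requires $T<(U_0-1)V_0$. Put $M=\max\{U,V\}$, $\Delta=U_0V_0-T$ and $\zeta=\max\{M,\Delta+1\}/\Delta$. For all feasible parameters, we show that the minimum individual and source key rates equal $\zeta$ and $M+T\zeta$ up to a factor $1+O(M^{-1/2})$.

When $U$ and $V$ both grow and $\Delta$ is at least a constant fraction of $UV$, the minimum source key rate is $T+M+T/\Delta+o(1)$. One scheme is then asymptotically optimal in both key rates and all four communication rates. Our method also determines the minimum randomness of the one-hop problem with $K$ users, left open by Zhao and Sun, up to a factor $1+O((K-T)^{-1/2})$. These schemes use exponentially long inputs. If $T+M\le U_0V_0/2$, polynomial length suffices to come within $4$ of the minimum source key rate. The converses hold for nonlinear schemes.

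## I. Introduction

Secure aggregation allows a federated learning server to obtain the sum of the users' updates and nothing else [1]. With information-theoretic security it consumes two resources: communication, and secret keys that must be replaced after every use. The key cost is measured by the *individual key rate* and the *source key rate*. These count the key symbols held by one user and generated for the whole network, per input symbol.

A relay layer can reduce this cost sharply. Zhang et al. [2] showed that, without dropouts and for $T<(U-1)V$, the optimal individual key rate is $1$ and the optimal source key rate is

$$\max\{V+T,\ \min\{UV-1,\ U+T-1\}\}. \tag{1}$$

A one-hop network with the same users needs $UV-1$. Later work treats the key rates of hierarchical networks under heterogeneous security [3], relay collusion [4] and groupwise keys [5].

Much less is known when participants can drop out. Zhao and Sun [6] found the optimal communication rates of the two-round one-hop problem. They treated its randomness cost for $T=0$ and left the general case open. LightSecAgg [7] reduces their key sizes by giving each user one secret share of every mask. Zhu, Wan and Caire [8] study key rates in a different model, where the users generate and distribute the keys.

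Li, Zhao, Zhang and Caire [9] introduced the hierarchical model with user and relay dropouts, and asked for its optimal key rate and the tradeoff with communication. Their scheme also shares every mask. It uses $1+UV/\Delta$ key symbols per user and $UV\cdot U_0V_0/\Delta$ in total, so the savings in (1) are lost.

We show that these savings can be kept. Neither the server nor any relay receives more than $M$ masked values, so the masks can be highly redundant. This redundancy can replace the secret shares: the server *repairs* the sum of the surviving masks, much as a regenerating code [10] repairs a failed node.

Two ingredients come from distributed storage. Adding codewords whose parity checks differ only at the repair target is the idea of Ye and Barg [11]. Making the stored data linear in a node's encoding vector comes from product-matrix codes [12] and their generalizations [13]. Low-bandwidth recovery of linear functions of coded data was studied in [14]. Here the repair must work for every surviving set and must reveal nothing besides the sum, even to a server that holds $T$ keys.

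### A. Summary of Contributions

- For all feasible parameters of the model in [9], we determine both minimum key rates within a factor $1+O(M^{-1/2})$. As $M\ge\sqrt{UV}$, the factor tends to one along every sequence of growing networks.
- For $\Delta>M$, one scheme brings all six rates within a factor $(\Delta+M)/(\Delta-M)$ of their individual minima. The tradeoff between keys and communication therefore vanishes to first order when $M/\Delta\to0$.
- For $T+M\le U_0V_0/2$, we achieve source key rate $T+M+4$ with polynomial input length. Our other schemes use exponential length.
- For the one-hop model of [6], we determine both key rates within a factor $1+O((K-T)^{-1/2})$.

## II. Problem Statement

We use the model of [9]. The user set is $\mathcal K=[U]\times[V]$, and Relay $u$ serves $\mathcal M_u=\{u\}\times[V]$. The survival thresholds satisfy $1\le U_0<U$ and $1\le V_0<V$. Put

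$$K=UV,\qquad K_0=U_0V_0,\qquad \Delta=K_0-T,\qquad M=\max\{U,V\}.$$

User $k$ holds an input $W_k\in\mathbb F_q^L$ and a key $Z_k$. The inputs are independent and uniform. A dealer computes all keys from a source key $Z_\Sigma$ that is independent of the inputs. Entropies are in $q$-ary units.

For a set $\mathcal A$, we write $W_{\mathcal A}$ for the tuple $(W_k)_{k\in\mathcal A}$ and $W^+_{\mathcal A}$ for its sum, and likewise for other variables. We abbreviate $C_{\mathcal A}=(W_{\mathcal A},Z_{\mathcal A})$.

### A. Communication Protocol

**1) First round.** User $k$ sends a function $X_k^{(1)}$ of $C_k$ to its relay. Relay $u$ hears from a set $\mathcal V_u^{(1)}\subseteq\mathcal M_u$ of at least $V_0$ users. It sends the server a message $Y_u^{(1)}$ determined by this set and its messages. A set $\mathcal U^{(1)}$ of at least $U_0$ relays survives, and the server announces

$$\mathcal S=\bigcup_{u\in\mathcal U^{(1)}}\mathcal V_u^{(1)}.$$

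**2) Second round.** Each $k\in\mathcal S$ sends a message $X_k^{(2)}$ determined by $\mathcal S$ and $C_k$. Relay $u\in\mathcal U^{(1)}$ hears from a set $\mathcal V_u^{(2)}\subseteq\mathcal V_u^{(1)}$ of at least $V_0$ users. It sends a message $Y_u^{(2)}$ determined by $\mathcal S$, this set and its second-round messages. A set $\mathcal U^{(2)}\subseteq\mathcal U^{(1)}$ of at least $U_0$ relays survives.

### B. Correctness and Security

For all survival sets, all relays $u$ and all $\mathcal T\subseteq\mathcal K$ with $|\mathcal T|\le T$, we require

$$\text{[Correctness]}\quad H\big(W_{\mathcal S}^+\mid Y^{(1)}_{\mathcal U^{(1)}},Y^{(2)}_{\mathcal U^{(2)}}\big)=0, \tag{2}$$

$$\text{[Relay security]}\quad I\big(W_{\mathcal K};X^{(1)}_{\mathcal M_u},X^{(2)}_{\mathcal S\cap\mathcal M_u}\mid C_{\mathcal T}\big)=0, \tag{3}$$

$$\text{[Server security]}\quad I\big(W_{\mathcal K};Y^{(1)}_{[U]},Y^{(2)}_{\mathcal U^{(1)}}\mid W_{\mathcal S}^+,C_{\mathcal T}\big)=0. \tag{4}$$

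Both security conditions include delayed messages from dropped participants.

*Remark 1.* Suppose $T\ge(U_0-1)V_0$ and $\mathcal S=[U_0]\times[V_0]$. Relay 1, colluding with $\mathcal S\setminus\mathcal M_1$, can compute every message in (2). It learns $W^+_{\mathcal S\cap\mathcal M_1}$, which violates (3). This is the argument used without dropouts in [2], and it shows that the condition $T<U_0V_0$ stated in [9] does not suffice. For the hierarchical model we therefore assume

$$0\le T<(U_0-1)V_0. \tag{5}$$

### C. Communication and Key Rates

The rates $R_X^{(1)},R_Y^{(1)},R_X^{(2)},R_Y^{(2)}$ are the worst-case message lengths divided by $L$. The key rates are

$$R_Z=\max_k H(Z_k)/L,\qquad R_{Z_\Sigma}=H(Z_\Sigma)/L.$$

A tuple $(R_X^{(1)},R_Y^{(1)},R_X^{(2)},R_Y^{(2)},R_Z,R_{Z_\Sigma})$ is *achievable* if, for some $L$, a scheme satisfying (2)–(4) has rates no larger than its entries. The field $\mathbb F_q$ is arbitrary. A star denotes the infimum of one coordinate over all achievable tuples. It is proved in [9, Sec. V] that

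$$R_X^{(1)}\ge1,\qquad R_Y^{(1)}\ge1,\qquad R_X^{(2)}\ge\frac1\Delta,\qquad R_Y^{(2)}\ge\frac1{U_0-\lfloor T/V_0\rfloor}. \tag{6}$$

## III. Main Results

Define

$$\zeta=\frac{\max\{M,\Delta+1\}}{\Delta},\qquad \gamma(M)=1+\frac2{\sqrt M}+\frac4M.$$

**Theorem 1.** *Assume (5). Every scheme, whatever its communication rates, satisfies*

$$R_Z\ge\zeta,\qquad R_{Z_\Sigma}\ge M+T\zeta. \tag{7}$$

*There is a linear scheme with $R_X^{(1)}=R_Y^{(1)}=1$ that meets both bounds within the factor $\gamma(M)$.*

**Theorem 2.** *Assume (5).*

*(a) If $\Delta>M$, then*

$$\left(1,\ 1,\ \frac1{\Delta-M},\ \frac{V_0}{\Delta-M},\ 1+\frac1{\Delta-M},\ (T+M)\Big(1+\frac1{\Delta-M}\Big)\right) \tag{8}$$

*is achievable. Each entry is within a factor $(\Delta+M)/(\Delta-M)$ of its individual minimum. Moreover,*

$$0\le R^*_{Z_\Sigma}-\Big(T+M+\frac T\Delta\Big)\le\frac{MK_0}{\Delta(\Delta-M)}. \tag{9}$$

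*(b) If $T+M\le\ell=\lfloor K_0/2\rfloor$, then $(1,1,2/\ell,2V_0/\ell,1+2/\ell,T+M+4)$ is achievable with $L=O(K^2\log K)$.*

**Corollary 1.** *Fix $\delta>0$, and let $U,V\to\infty$ with $\Delta\ge\delta UV$. Then*

$$R_Z^*=1+\frac{1+o(1)}{U_0V_0-T},\qquad R^*_{Z_\Sigma}=T+\max\{U,V\}+\frac T{U_0V_0-T}+o(1).$$

*One scheme attains both expressions and is within a factor $1+o(1)$ of every minimum communication rate.*

The corollary follows from (7)–(9), since $M/\Delta\le1/(\delta\min\{U,V\})$ and $K_0/\Delta\le1/\delta$.

In the one-hop model of [6], $K$ users send directly to the server and at least $K_0$ of them survive each round. The server must decode $W^+_{\mathcal S}$ from the messages that arrive. Security is (4), with $(X^{(1)}_{[K]},X^{(2)}_{\mathcal S})$ in place of the relay messages.

**Theorem 3.** *In the one-hop model with $0\le T<K_0<K$, every scheme satisfies*

$$R_Z\ge\frac{K-T}{K_0-T},\qquad R_{Z_\Sigma}\ge\frac{K_0(K-T)}{K_0-T}.$$

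*One linear scheme meets both bounds within the factor $\gamma(K-T)$. Its first-round rate is $1$, and its second-round rate is at most $(\sqrt{K-T}+1)/(K_0-T)$.*

For the individual key rate, the order $M^{-1/2}$ of the error in Theorem 1 cannot be improved.

**Proposition 1.** *Let $s\ge2$ be an integer and $(U,V,U_0,V_0,T)=(3,s^2,2,s^2-1,s^2-2)$. Then $\zeta=1+1/M$, but $R_Z^*\ge1+1/(2\sqrt M+2)$.*

The results can be read as follows.

*1) The two terms of $\zeta$:* A smallest surviving set may contain only $\Delta$ non-colluding users. Their keys must be able to unlock $M$ independent masked values. They must also cover these users' own $\Delta$ inputs and one further symbol for the second round. The source key pays $\zeta$ for each colluder and must have $M$ symbols left over.

*2) The price of dropouts:* Under (5), expression (1) equals $T+\max\{V,U-1\}$. In the regime of Corollary 1, dropouts thus add at most $1+T/\Delta+o(1)$ key symbols per input symbol for the *whole network*.

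*3) A numerical comparison:* For $U=V=100$, $U_0=90$, $V_0=70$ and $T=5000$, the rates are as follows.

| | $R_X^{(2)}$ | $R_Z$ | $R_{Z_\Sigma}$ |
|---|---|---|---|
| Scheme of [9] | $1/1300$ | $\approx8.69$ | $\approx48461.5$ |
| Theorem 2(a) | $1/1200$ | $1+1/1200$ | $5104.25$ |
| Lower bounds | $1/1300$ | $1+1/1300$ | $\approx5103.85$ |

*4) One-hop networks:* For $K_0=0.9K$ and $T=0.5K$, LightSecAgg has key rates $3.5$ and $2.25K$. By Theorem 3, the optimal rates are asymptotic to $1.25$ and $1.125K$.

*5) Input length:* Theorems 1, 2(a) and 3 use input length $q^{O(K^2)}$. They describe limits for long inputs.

## IV. Achievability Proof of Theorems 1–3

All our schemes use one protocol and differ only in their keys. We first state what the keys must provide, then give two examples and the general construction.

The source key consists of independent parts $\Theta$ and $P$. User $k$ stores $Z_k=(\Theta_k,P_k)$, where $\Theta_k$ is a function of $\Theta$ and the *pad* $P_k$ is a function of $P$. Its *mask* $N_k\in\mathbb F_q^L$ is a function of $\Theta_k$. For each $\mathcal S$ there is a *repair word* $D$, which is a function of $Z_\Sigma$, with shares $D_k$. We call the design *$B$-secure* if the following hold.

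- **(K1)** Let $|\mathcal T|\le T$, and let $\mathcal A_1,\dots,\mathcal A_b$ be disjoint nonempty subsets of $\mathcal K\setminus\mathcal T$ with $|\mathcal T|+b\le T+B$. Then $(N^+_{\mathcal A_j})_{j\in[b]}$ is uniform and independent of $\Theta_{\mathcal T}$.
- **(K2)** The key $Z_k$ determines $D_k$, and any $K_0$ shares determine $D$. The word $D$ determines $N^+_{\mathcal S}$ and all shares. The pair $(\Theta_k,D)$ determines $P_k$.
- **(K3)** The conditional law of $D$ given $\Theta$ depends only on $N^+_{\mathcal S}$.

The messages are

$$X_k^{(1)}=W_k+N_k,\qquad Y_u^{(1)}=\sum_{k\in\mathcal V_u^{(1)}}X_k^{(1)},\qquad X_k^{(2)}=D_k,$$

and $Y_u^{(2)}$ consists of the shares of the $V_0$ lowest-indexed users in $\mathcal V_u^{(2)}$. Both first-round rates are $1$.

**Lemma 1.** *A $B$-secure design satisfies (2). It satisfies (4) if $B\ge U$. Under (5), it satisfies (3) if $B\ge V+1$.*

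*Proof. Correctness:* The server receives at least $K_0$ shares. It computes $N_{\mathcal S}^+$ and subtracts it from $\sum_{u\in\mathcal U^{(1)}}Y_u^{(1)}$.

*Server security:* Fix the inputs to be $w$. Let $\mathcal A_j$ range over the nonempty sets $\mathcal V_u^{(1)}\setminus\mathcal T$, and put

$$O=\big(\Theta_{\mathcal T},\ (w^+_{\mathcal A_j}+N^+_{\mathcal A_j})_j\big).$$

By (K2), the relay messages and $Z_{\mathcal T}$ are functions of $(w_{\mathcal T},O,D)$. By (K1), the law of $O$ does not depend on $w$.

For fixed $w$, the variable $O$ is a function of $\Theta$. Also, $N_{\mathcal S}^+=\sum_{u\in\mathcal U^{(1)}}Y_u^{(1)}-w_{\mathcal S}^+$ is a function of $(O,w_{\mathcal T},w_{\mathcal S}^+)$. By (K3), the conditional law of $D$ given $O$ is determined by this triple. Hence the joint law of the relay messages and $Z_{\mathcal T}$ depends on $w$ only through $(w_{\mathcal T},w^+_{\mathcal S})$. This implies (4).

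*Relay security:* Now put

$$O=\big(\Theta_{\mathcal T},\ (w_k+N_k)_{k\in\mathcal M_u\setminus\mathcal T},\ N^+_{\mathcal S}\big).$$

The set $\mathcal S\setminus(\mathcal M_u\cup\mathcal T)$ is nonempty by (5). Apply (K1) to this set and the singletons of $\mathcal M_u\setminus\mathcal T$. It follows that $(N_{\mathcal M_u\setminus\mathcal T},N_{\mathcal S}^+)$ is uniform and independent of $\Theta_{\mathcal T}$.

Thus the law of $O$ does not depend on $w$, and by (K3) neither does the law of $(O,D)$. The relay's observations and $Z_{\mathcal T}$ are functions of $(w_{\mathcal T},O,D)$, which gives (3). ∎

This proof does not use the distribution of the inputs. Below, $\mathbb F$ is a large extension of $\mathbb F_q$, and blocks of input symbols are identified additively with elements of $\mathbb F$.

### A. Example 1: $U=V=4$, $U_0=V_0=3$, $T=3$

This example illustrates the general scheme, which is proved in Section IV-C. Take generic row vectors $\mathbf h_1,\mathbf h_2$ and $\mathbf g_k$, $k\in\mathcal K$, in $\mathbb F^9$. Let $\mathbf x,\mathbf y$ range over the additive group generated by the $\mathbf g_k$.

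For each pair $(\mathbf x,\mathbf y)$, draw three independent uniform words $\mathbf c_i(\mathbf x,\mathbf y)$, $i=0,1,2$, from the seven-dimensional code with parity checks $\mathbf h_1+\mathbf x$ and $\mathbf h_2+\mathbf y$. User $k$ stores all products $\mathbf g_k\mathbf c_i(\mathbf x,\mathbf y)$. Those with $i=1,2$ form its mask, and those with $i=0$ form its pad.

Put $\mathbf s=\sum_{k\in\mathcal S}\mathbf g_k$. In the second round, User $k$ sends $\mathbf g_k\mathbf d$ for each pair, where

$$\mathbf d=\mathbf c_0(\mathbf x,\mathbf y)+\mathbf c_1(\mathbf x-\mathbf s,\mathbf y)+\mathbf c_2(\mathbf x,\mathbf y-\mathbf s).$$

Nine responses determine $\mathbf d$. Its syndrome is

$$(\mathbf h_1+\mathbf x)\mathbf d=\mathbf s\,\mathbf c_1(\mathbf x-\mathbf s,\mathbf y),\qquad (\mathbf h_2+\mathbf y)\mathbf d=\mathbf s\,\mathbf c_2(\mathbf x,\mathbf y-\mathbf s).$$

These are two symbols of $N_{\mathcal S}^+$, and the word $\mathbf c_0$ hides everything else. The key rates are $3/2$ and $21/2$, against $11/3$ and $24$ in [9]. The rate $R_X^{(2)}$ is $1/2$, against $1/6$.

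### B. Example 2: Short Inputs When $T+M\le\lfloor K_0/2\rfloor$

We prove Theorem 2(b) with the product-matrix structure of [12]. Let $\mathcal P$ be the space of matrices $\mathbf S=[\mathbf S_1\ \mathbf S_2]$ with $\mathbf S_1,\mathbf S_2\in\mathbb F^{\ell\times\ell}$ symmetric. Its dimension is $\ell(\ell+1)$.

For $\ell+1$ column vectors $\mathbf g_j\in\mathbb F^{2\ell}$, consider the map $\mathbf S\mapsto(\mathbf S\mathbf g_j)_j$ on $\mathcal P$. Its determinant is a nonzero polynomial in their entries. To see this, take distinct $\lambda_j$ and put

$$\mathbf a_j=(1,\lambda_j,\dots,\lambda_j^{\ell-1})^\top,\qquad \mathbf g_j=(\mathbf a_j;\lambda_j\mathbf a_j).$$

Suppose all $\mathbf S\mathbf g_j$ vanish. By symmetry, $\mathbf a_i^\top(\mathbf S_1+\lambda\mathbf S_2)\mathbf a_j=0$ for both $\lambda=\lambda_i$ and $\lambda=\lambda_j$. So $\mathbf a_i^\top\mathbf S_1\mathbf a_j=\mathbf a_i^\top\mathbf S_2\mathbf a_j=0$ whenever $i\ne j$. Any $\ell$ of the $\mathbf a_i$ form a basis, and therefore $\mathbf S=0$.

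By the Schwartz–Zippel lemma, evaluation at $\ell+1$ or fewer independent uniform vectors is surjective except with probability at most $\ell(\ell+1)/|\mathbb F|$.

Choose independent uniform vectors $\mathbf g_k$ for the users and for $\ell-T-M$ dummy indices. There are at most $(K+1)^K$ families of disjoint nonempty user sets. If $|\mathbb F|>2\ell(\ell+1)(K+1)^K$, a union bound gives a choice with two properties:

- Any $2\ell$ user vectors are linearly independent.
- For any family of at most $T+M+1$ disjoint nonempty user sets, evaluation at their vector sums and at the dummy vectors is surjective.

Fix such a choice. Let $\Theta=\mathbf S$ be uniform among the elements of $\mathcal P$ that annihilate the dummy vectors, and put $\Theta_k=N_k=\mathbf S\mathbf g_k$. The second property, applied to the singletons of $\mathcal T$ and the sets $\mathcal A_j$, gives (K1) with $B=M+1$.

For a $2\times2\ell$ matrix, let $\tau$ be the left half of its first row plus the right half of its second row. Let $P$ be uniform in $\ker\tau$, and put $P_k=P\mathbf g_k$. Writing $\sum_{k\in\mathcal S}\mathbf g_k=(\mathbf a;\mathbf b)$, define

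$$D=[\mathbf a\ \mathbf b]^\top\mathbf S+P,\qquad D_k=D\mathbf g_k=[\mathbf a\ \mathbf b]^\top N_k+P_k.$$

*Correctness and security:* We have $\tau(D)=\mathbf a^\top\mathbf S_1+\mathbf b^\top\mathbf S_2=(N_{\mathcal S}^+)^\top$. Given $\mathbf S$, the matrix $D$ is uniform subject to this equation. Any $2\ell\le K_0$ shares determine $D$. Hence (K2) and (K3) hold, and Lemma 1 applies.

*Rate:* Over $\mathbb F$, an input has $\ell$ symbols, a share has $2$, and a key has $\ell+2$. The source key has $(T+M+1)\ell+3\ell$ symbols. An extension of degree $O(K\log K)$ is large enough, so $L=O(K^2\log K)$. ∎

### C. General Scheme for Arbitrary $U,V,U_0,V_0,T$

Choose positive integers $m,n,\rho,B$ with

$$m\ge n,\qquad m\Delta=n(B+\rho), \tag{10}$$

and put $d=mK_0$. Let $\mathbb F_p$ be the prime field of $\mathbb F$, and let $\mathcal I$ be the additive group of arrays $t=(t_{i,k})\in\mathbb F_p^{[\rho]\times\mathcal K}$.

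The construction uses public matrices $\mathbf G_k\in\mathbb F^{m\times d}$ for $k\in\mathcal K$ and $\mathbf H_i\in\mathbb F^{n\times d}$ for $i\in[\rho]$. Let $\mathbf G'_k$ consist of the first $n$ rows of $\mathbf G_k$. For $t\in\mathcal I$, let $\mathbf H(t)$ be the $n\rho\times d$ matrix whose $i$th block of rows is

$$\mathbf H_i+\sum_{k\in\mathcal K}t_{i,k}\mathbf G'_k. \tag{11}$$

**Lemma 2.** *For large enough $\mathbb F$, the matrices can be chosen so that:*

*(i) Any $K_0$ of the $\mathbf G_k$ stack to an invertible matrix.*

*(ii) For every $t$ and all $\mathcal T,\mathcal A_1,\dots,\mathcal A_b$ as in (K1), the rows of $\mathbf H(t)$, of $\mathbf G_k$ for $k\in\mathcal T$, and of $\sum_{k\in\mathcal A_j}\mathbf G'_k$ for $j\in[b]$ are jointly linearly independent.*

*Proof.* By (10), the number of rows in (ii) is

$$n\rho+m|\mathcal T|+nb\le n(\rho+B+T)+(m-n)|\mathcal T|\le m\Delta+mT=d.$$

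Choose all entries of the $\mathbf G_k$ and $\mathbf H_i$ independently and uniformly. The sets in (ii) are disjoint and nonempty, and $\mathbf H(t)$ is uniform given all the $\mathbf G_k$. Each stack in (i) or (ii) is therefore a uniform matrix, and it is rank deficient with probability at most $d/|\mathbb F|$. The number of stacks does not depend on the degree of the extension, so a union bound applies. ∎

**Keys.** For $t\in\mathcal I$ and $0\le i\le\rho$, draw $\mathbf c_{t,i}$ independently and uniformly from $\ker\mathbf H(t)$. This space has dimension $d-n\rho=mT+nB$. The words with $i\ge1$ form $\Theta$, and those with $i=0$ form $P$. Put

$$\Theta_k=(\mathbf G_k\mathbf c_{t,i})_{t\in\mathcal I,\,i\in[\rho]},\qquad N_k=(\mathbf G'_k\mathbf c_{t,i})_{t\in\mathcal I,\,i\in[\rho]},\qquad P_k=(\mathbf G_k\mathbf c_{t,0})_{t\in\mathcal I}.$$

**Second round.** Let $e_i\in\mathcal I$ have the indicator of $\mathcal S$ in row $i$ and zeros elsewhere. Define

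$$\mathbf d_t=\mathbf c_{t,0}+\sum_{i=1}^{\rho}\mathbf c_{t-e_i,i},\qquad D=(\mathbf d_t)_{t\in\mathcal I},\qquad D_k=(\mathbf G_k\mathbf d_t)_{t\in\mathcal I}. \tag{12}$$

*Rate:* An input has $n\rho|\mathcal I|$ symbols of $\mathbb F$. With $\mu=m/n$, counting symbols gives

$$R_X^{(2)}=\frac\mu\rho,\quad R_Y^{(2)}=\frac{\mu V_0}\rho,\quad R_Z\le\mu\Big(1+\frac1\rho\Big),\quad R_{Z_\Sigma}=(\mu T+B)\Big(1+\frac1\rho\Big). \tag{13}$$

*Correctness:* By (12), $D_k$ equals $P_k$ plus a function of $\Theta_k$. By Lemma 2(i), any $K_0$ shares determine $D$.

By (11), the difference $\mathbf H(t)-\mathbf H(t-e_i)$ equals $\sum_{k\in\mathcal S}\mathbf G'_k$ in block $i$ and vanishes elsewhere. Each word lies in the kernel of its own parity-check matrix, so

$$\mathbf H(t)\mathbf d_t=\Big(\sum_{k\in\mathcal S}\mathbf G'_k\mathbf c_{t-e_i,i}\Big)_{i\in[\rho]}. \tag{14}$$

The map $t\mapsto t-e_i$ permutes $\mathcal I$. As $t$ varies, the right side of (14) therefore lists exactly the entries of $N_{\mathcal S}^+$. This proves (K2).

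*Security:* Given $\Theta$, the words $\mathbf d_t$ are independent. Each is uniform on the solution set of (14), because $\mathbf c_{t,0}$ is uniform on $\ker\mathbf H(t)$. This proves (K3).

By Lemma 2(ii), for each word $\mathbf c_{t,i}$, the values $\mathbf G_k\mathbf c_{t,i}$ for $k\in\mathcal T$ and $\sum_{k\in\mathcal A_j}\mathbf G'_k\mathbf c_{t,i}$ for $j\in[b]$ are jointly uniform. Different words are independent, so (K1) holds. The design is thus $B$-secure.

When $m=n=1$, relay security already holds for $B\ge V$. In this case Lemma 2(ii), applied to singletons, shows that the entire keys $Z_k$, $k\in\mathcal M_u\cup\mathcal T$, are independent and uniform. For a fixed input $w_k$, the map $Z_k\mapsto(X_k^{(1)},D_k)$ is a bijection. The messages from $\mathcal M_u\setminus\mathcal T$ are therefore uniform and independent of $(W_{\mathcal K},Z_{\mathcal T})$, which gives (3).

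**Parameters for Theorem 1.** Put $J=\max\{M,\Delta+1\}$ and $s=\lceil\sqrt M\rceil$. Take

$$B=M+1,\qquad \rho=J-M+s,\qquad n=\Delta,\qquad m=J+s+1.$$

Then (10) holds and Lemma 1 applies. Both $\mu/\zeta$ and $B/M$ are at most $1+(s+1)/M$, and $\rho\ge s$. By (13), the key rates exceed the bounds in (7) by a factor of at most

$$\Big(1+\frac{s+1}M\Big)\Big(1+\frac1s\Big)=1+\frac1s+\frac{s+2+1/s}M\le\gamma(M). \tag{15}$$

**Parameters for Theorem 2(a).** Take $m=n=1$, $B=M$ and $\rho=\Delta-M$. Then (13) gives (8). The multiplicative guarantees follow from (6) and (7), using

$$U_0-\lfloor T/V_0\rfloor=\lceil\Delta/V_0\rceil\le(\Delta+M)/V_0.$$

Inequality (9) follows from (7), (8) and the identity

$$\frac{T+M}{\Delta-M}-\frac T\Delta=\frac{MK_0}{\Delta(\Delta-M)}.$$

**Parameters for Theorem 3.** The key design does not use the clusters. For the one-hop model, put $M=K-T$ and $\Delta=K_0-T$. Take $B=M$, $\rho=\lceil\sqrt M\rceil$, $n=\Delta$ and $m=M+\rho$.

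The proofs of correctness and server security in Lemma 1 apply, with the $\mathcal A_j$ equal to the singletons outside $\mathcal T$. Indeed, $|\mathcal T|+b=K=T+B$. By (13) and (15), both key rates are within $(1+\rho/M)(1+1/\rho)\le\gamma(M)$ of the stated bounds. The second-round rate is $(M/\rho+1)/\Delta\le(\sqrt M+1)/\Delta$. ∎

## V. Converse Proof of Theorems 1 and 3

Consider any scheme satisfying (2)–(4). Let $\mathcal Q=[U_0]\times[V_0]$, and let $\mathcal T\subset\mathcal Q$ be any set of $T$ users. Note that $\mathcal M_U$ is disjoint from $\mathcal Q$ and that every cluster has a user outside $\mathcal Q$. We begin with three facts in the spirit of the converses in [2] and [6].

**Lemma 3.**

*(a) $W^+_{\mathcal V_u^{(1)}}$ is a function of $(Y_u^{(1)},Z_\Sigma)$, and $W_k$ is a function of $(X_k^{(1)},Z_k)$.*

*(b) For every choice of the sets $\mathcal V_u^{(1)}$, we have $I(W_{\mathcal K};Y^{(1)}_{[U]}\mid C_{\mathcal T})=0$.*

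*(c) For $k\in\mathcal S$, we have $H(X_k^{(1)},X_k^{(2)}\mid C_{\mathcal T})\le H(Z_k\mid Z_{\mathcal T})$.*

*Proof.* (a) Let all relays survive the first round, and let only Relay $u$ drop in the second. By (2), $W^+_{\mathcal V_u^{(1)}}$ is determined by $Y_u^{(1)}$, $Z_\Sigma$ and $W_{\mathcal K\setminus\mathcal M_u}$. The last variable is independent of $(W_{\mathcal M_u},Z_\Sigma)$ and can be omitted.

Next let $\mathcal S=\mathcal K$, and let only User $k$ drop in the second round. Then $W_k$ is determined by $X_k^{(1)}$, $Z_\Sigma$ and the other inputs. Given $Z_k$, the pair $(W_k,X_k^{(1)})$ is independent of $(Z_\Sigma,W_{\mathcal K\setminus\{k\}})$. Hence $(X_k^{(1)},Z_k)$ suffices.

(b) Let $\theta_1$ and $\theta_2$ be the desired sums for $\mathcal U^{(1)}=[U]$ and $\mathcal U^{(1)}=[U-1]$. The tuple $Y=Y^{(1)}_{[U]}$ is the same in both cases, so (4) gives $I(W_{\mathcal K};Y\mid\theta_i,C_{\mathcal T})=0$ for $i=1,2$. Since $\theta_1$ contains an input from $\mathcal M_U$, it is independent of $(\theta_2,C_{\mathcal T})$. Thus

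$$I(W_{\mathcal K};Y\mid C_{\mathcal T})=I(\theta_1;Y\mid C_{\mathcal T})\le I(\theta_1;Y,\theta_2\mid C_{\mathcal T})=I(\theta_1;Y\mid\theta_2,C_{\mathcal T})=0.$$

(c) By (3), further conditioning on $W_{\mathcal K}$ does not change the left side. Given the inputs, both messages are functions of $Z_k$. ∎

### A. Converse for $R_Z\ge M/\Delta$

We show that

$$H(Z_{\mathcal Q}\mid Z_{\mathcal T})\ge ML. \tag{16}$$

Suppose a variable $E$ satisfies $I(W_{\mathcal K};E\mid C_{\mathcal T})=0$, and a function $\Phi$ of $W_{\mathcal K\setminus\mathcal Q}$ is determined by $(E,C_{\mathcal Q})$. Then

$$H(\Phi)=H(\Phi\mid E,W_{\mathcal Q},Z_{\mathcal T})=I(\Phi;Z_{\mathcal Q}\mid E,W_{\mathcal Q},Z_{\mathcal T})\le H(Z_{\mathcal Q}\mid Z_{\mathcal T}). \tag{17}$$

We apply (17) twice. In both cases the second-round survivors are exactly $\mathcal Q$.

First take $E=X^{(1)}_{\mathcal M_U}$, which is allowed by (3). For $\mathcal V\subseteq\mathcal M_U$ with $|\mathcal V|\ge V-1$, correctness for $\mathcal S=\mathcal Q\cup\mathcal V$ shows that $(E,C_{\mathcal Q})$ determines $W_{\mathcal V}^+$. Differences of these sums give $\Phi=W_{\mathcal M_U}$, which has entropy $VL$.

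Second, take $E=Y^{(1)}_{[U]}$ with $\mathcal V_u^{(1)}=\mathcal M_u$ for all $u$, which is allowed by Lemma 3(b). When $\mathcal S=\mathcal Q\cup\mathcal M_u$, the server decodes from the $u$th entry of $E$ and from functions of $C_{\mathcal Q}$. Hence $(E,C_{\mathcal Q})$ determines $\Phi=(W^+_{\mathcal M_u\setminus\mathcal Q})_{u\in[U]}$, which has entropy $UL$.

This proves (16). As $|\mathcal Q\setminus\mathcal T|=\Delta$, some $k\in\mathcal Q\setminus\mathcal T$ has $H(Z_k\mid Z_{\mathcal T})\ge ML/\Delta$.

### B. Converse for $R_Z\ge1+1/\Delta$

Let $\mathcal S=\mathcal Q$ with no further dropouts, and put $E=(X_k^{(1)},X_k^{(2)})_{k\in\mathcal Q\setminus\mathcal T}$. By Lemma 3(a), $H(E\mid Z_\Sigma,C_{\mathcal T})=\Delta L$.

The pair $(E,C_{\mathcal T})$ determines $Y=Y^{(1)}_{[U_0]}$ and, by (2), also $W_{\mathcal Q}^+$. Therefore

$$I(E;Z_\Sigma\mid C_{\mathcal T})\ge I(W^+_{\mathcal Q};Z_\Sigma\mid Y,C_{\mathcal T})=H(W^+_{\mathcal Q}\mid Y,C_{\mathcal T})=L,$$

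where the two equalities use Lemma 3(a) and 3(b), respectively. Lemma 3(c) now gives

$$\sum_{k\in\mathcal Q\setminus\mathcal T}H(Z_k\mid Z_{\mathcal T})\ge H(E\mid C_{\mathcal T})\ge(\Delta+1)L. \tag{18}$$

### C. Converse for $R_{Z_\Sigma}\ge M+T\zeta$

Let $\mathcal B\subset\mathcal Q$ have at most $T$ elements, and extend it to a set $\mathcal T\subset\mathcal Q$ of size $T$. By (16) and (18), some $k\in\mathcal Q\setminus\mathcal T$ satisfies

$$H(Z_k\mid Z_{\mathcal B})\ge H(Z_k\mid Z_{\mathcal T})\ge\zeta L.$$

Taking $\mathcal B=\emptyset$ gives $R_Z\ge\zeta$. Adding such users to $\mathcal B$ one at a time produces a set $\mathcal T^*\subset\mathcal Q$ of size $T$ with $H(Z_{\mathcal T^*})\ge T\zeta L$. Applying (16) to this set yields

$$H(Z_\Sigma)\ge H(Z_{\mathcal T^*})+H(Z_{\mathcal Q}\mid Z_{\mathcal T^*})\ge(T\zeta+M)L.$$

This completes the proof of Theorem 1. ∎

### D. Converse for the One-Hop Model

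Let $\mathcal Q=[K_0]$, let $\mathcal T\subset\mathcal Q$ have size $T$, and put $E=X^{(1)}_{[K]}$. The proof of Lemma 3(b), with survivor sets $[K]$ and $[K-1]$, gives $I(W_{[K]};E\mid C_{\mathcal T})=0$.

As in Lemma 3(a), $(X_k^{(1)},Z_k)$ determines $W_k$, so $(E,Z_{\mathcal Q})$ determines $C_{\mathcal Q}$. It then determines every other $W_k$, by correctness for $\mathcal S=\mathcal Q\cup\{k\}$ with second-round survivors $\mathcal Q$. Hence

$$(K-T)L=H(W_{[K]}\mid E,C_{\mathcal T})\le H(Z_{\mathcal Q}\mid Z_{\mathcal T}).$$

The argument of Section V-C now applies with $K-T$ in place of $M$ and $(K-T)/(K_0-T)$ in place of $\zeta$. It gives both bounds of Theorem 3. ∎

### E. Proof of Proposition 1

Here $M=\Delta=V=s^2$. Write $R_Z=1+\epsilon$. Choose $\mathcal T\subset\mathcal Q\cap\mathcal M_2$ of size $T$, and $\mathcal J\subset\mathcal M_1$ of size $V-s$.

Consider $s+1$ patterns with $\mathcal U^{(1)}=\{1,2\}$, $\mathcal V_2^{(1)}=\mathcal Q\cap\mathcal M_2$ and no second-round dropouts. The set $\mathcal V_1^{(1)}$ is either $\mathcal M_1$, or $\mathcal M_1$ without one user of $\mathcal M_1\setminus\mathcal J$.

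For $k\in\mathcal J$, put $E_k=C_k$, so that $I(E_k;Z_\Sigma\mid C_{\mathcal T})\le(1+\epsilon)L$. Exactly $s+1$ participating users lie outside $\mathcal J\cup\mathcal T$. For each of them, let $E_k$ consist of $X_k^{(1)}$ and its second-round messages in these patterns. With $h=H(X_k^{(1)}\mid C_{\mathcal T})$, Lemma 3(a) and 3(c) give $L\le h\le(1+\epsilon)L$ and

$$I(E_k;Z_\Sigma\mid C_{\mathcal T})=H(E_k\mid C_{\mathcal T})-L\le h+(s+1)\big((1+\epsilon)L-h\big)-L\le(s+1)\epsilon L.$$

Let $E$ collect all the $E_k$. Together with $C_{\mathcal T}$, it determines $X^{(1)}_{\mathcal M_1}$, $W_{\mathcal J}$ and all $s+1$ desired sums. It therefore determines $W_{\mathcal M_1}$. By (3) and Lemma 3(a),

$$I(E;Z_\Sigma\mid C_{\mathcal T})\ge I(W_{\mathcal M_1};Z_\Sigma\mid X^{(1)}_{\mathcal M_1},C_{\mathcal T})=VL.$$

The $E_k$ are independent given $(Z_\Sigma,C_{\mathcal T})$, so the left side is at most $\sum_k I(E_k;Z_\Sigma\mid C_{\mathcal T})$. Thus $V\le(V-s)(1+\epsilon)+(s+1)^2\epsilon$, and

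$$\epsilon\ge\frac{s}{2s^2+s+1}\ge\frac1{2s+2}.\qquad∎$$

## VI. Conclusion

We determined the minimum key rates of two-round hierarchical secure aggregation with dropouts and collusion, up to a factor that tends to one as the network grows. When $U$ and $V$ grow and $\Delta$ is at least a constant fraction of $UV$, the source key rate is known up to a vanishing additive error. Dropout resilience then costs almost no extra key. The same construction settles the one-hop randomness problem to first order as $K-T$ grows.

We have not determined the exact key rates of a fixed finite network, or the key rates when the second-round rate must equal its minimum exactly. It would also be useful to reach an additive constant gap with short inputs when $T+M>U_0V_0/2$.
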